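# A Square-Root Law for Low-Rank Poisson Matrix Completion via Nuclear Norm and Total Variation Constraints at High Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much a nuclear norm constraint can add to a total variation (TV) constraint in the Poisson matrix completion model of Qiu, Ng and Zhang, in the limit of high counts. We fix the sampling ratio and a nonconstant $n\times n$ matrix whose entries lie strictly inside the box constraint. Let $R$ be the limiting normalized squared error of the exactly tuned TV estimator when all entries are observed. We prove that the estimator with both constraints has error at least of order $\sqrt R/\log^{5/2}n$, however its two radii are chosen. The probability of an exceptional sampling pattern is exponentially small in this bound. For anisotropic TV the result holds for every such matrix, and for isotropic TV it holds when the rank or the condition number is bounded. The exponent $1/2$ is optimal. At an explicit matrix of rank two, with high probability, each constraint alone has error at least of order $n$, while the two exactly tuned constraints together have error $O(\sqrt n\log^3 n)$.

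*Mathematics subject classification:* 15A83, 62H12, 90C25.

*Key words:* Matrix completion, Nuclear norm, Total variation, Poisson observations, Lower bound, Descent cone.

## 1. Introduction

Photon-limited imaging often requires an intensity matrix to be estimated from Poisson counts at some of its entries. Many images are both nearly low-rank and piecewise smooth, so it is common to impose a nuclear norm constraint and a total variation (TV) constraint together. In this paper, we ask how large the benefit of this combination can be for a given image.

For Poisson completion with the low-rank prior alone, Cao and Xie [5] analyzed constrained maximum likelihood, and McRae and Davenport [10] analyzed least squares methods. Qiu *et al.* [16] added a TV constraint to the model of [5]. Their error bound is the smaller of two bounds, one for each constraint, so it shows no interaction between them. On the other hand, their experiments show a gain over both single constraints on some images, and their synthetic tests perform best when the radii equal the true norms.

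For TV denoising, Hütter and Rigollet [7] bounded the error by the number of jumps of the image, up to logarithms. Chatterjee and Goswami [6] proved that exactly tuned anisotropic TV can do polynomially better on images made of rectangles, see also Zhang [20]. These works involve no rank constraint. Wang *et al.* [18] and Cao *et al.* [4] gave recovery guarantees for other regularizers, which impose low rank on the gradient.

The known limits on combining regularizers are due to Oymak *et al.* [15], Mu *et al.* [11] and Kliesch *et al.* [9]. For suitably spread sparse and low-rank matrices, they imply that the $\ell_1$ and nuclear norms together need the same order of Gaussian measurements as the better of the two. However, for TV these bounds are at most of order $\|\bar X\|_{\rm TV}^2/\|\bar X\|_F^2$, where $\bar X$ is the true matrix. This ratio stays bounded when a fixed piecewise smooth image is sampled on finer grids.

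In this paper, we show that for TV and the nuclear norm the limit is a square root. We work at high counts, with square matrices in the interior of the box constraint. Up to logarithms, no tuning of the model of [16] has error below the square root of the fully observed TV error (Theorem 4.1). This is a statement about each individual matrix. For isotropic TV the bound loses a factor controlled by the rank or the condition number. A matrix of rank two attains the square root (Theorem 4.2). The main work is an inequality between the Gaussian widths of two descent cones, which we prove without computing either width.

The paper is organized as follows. Section 2 collects notation and standard tools. Section 3 describes the model and the error measure. The results are stated in Section 4, and Section 5 lists what remains open. The proofs are given in Appendices A–C.

## 2. Preliminaries

Matrices are $n\times n$ with $n\ge2$, and are indexed by pixels $p=(i,j)\in[n]^2$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. We write $\mathbf 1_Q$ for the indicator of a set of pixels, $\mathbf 1$ for the matrix of ones, and $\mathcal P_\Omega$ for the map that sets the entries outside $\Omega$ to zero. The matrix $G$ has independent standard normal entries. The letter $C$ denotes positive absolute constants, and $C_{\beta c}$ denotes positive constants depending only on the parameters $\beta,c$ of Section 3. Both may change from line to line.

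Let $e_1=(1,0)$ and $e_2=(0,1)$, and define
$$(\nabla X)_p=\big((\nabla_xX)_p,(\nabla_yX)_p\big)=(X_{p+e_1}-X_p,\ X_{p+e_2}-X_p),\qquad \|X\|_{\rm TV}=\sum_p|(\nabla X)_p|,$$
where a difference leaving the grid is zero. Here $|\cdot|$ is the $\ell_2$ norm for *isotropic* TV and the $\ell_1$ norm for *anisotropic* TV. Both are allowed in [16]. The adjoint of $\nabla$ acts on a field $z=(z^x,z^y)$ by
$$(\nabla^*z)_{ij}=z^x_{i-1,j}-z^x_{ij}+z^y_{i,j-1}-z^y_{ij},\qquad z^x_{0j}=z^x_{nj}=z^y_{i0}=z^y_{in}=0. \tag{2.1}$$

For a closed convex cone $\mathcal T$, let
$$\phi_{\mathcal T}(Z)=\sup\{\langle Z,H\rangle: H\in\mathcal T,\ \|H\|_F\le1\},\qquad w(\mathcal T)=\mathbb E\,\phi_{\mathcal T}(G).$$
The function $\phi_{\mathcal T}$ is nonnegative, sublinear and 1-Lipschitz. It equals the distance to the polar cone of $\mathcal T$. If $\mathcal T$ contains orthonormal matrices $H_1,\dots,H_N$, then $\phi_{\mathcal T}(G)\ge N^{-1/2}\sum_l\langle G,H_l\rangle_+$, and hence
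$$w(\mathcal T)^2\ge N/(2\pi). \tag{2.2}$$
For $\mathcal T\ne\{0\}$, the Gaussian Poincaré inequality therefore gives $\mathbb E\phi_{\mathcal T}(G)^2\le w(\mathcal T)^2+1\le8w(\mathcal T)^2$. By Jensen's inequality, centered Gaussian matrices with $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$ satisfy
$$\mathbb E\phi_{\mathcal T}(Z)^j\le\mathbb E\phi_{\mathcal T}(Z')^j,\qquad j=1,2. \tag{2.3}$$

We also use two concentration inequalities.

- *Talagrand's inequality* [2, Chapter 7]. If $g$ is convex and 1-Lipschitz and $\omega$ has independent coordinates in $[0,1]$, then $\mathbb P\{|g(\omega)-\mathbb Eg(\omega)|\ge u\}\le Ce^{-u^2/C}$.
- *Matrix Bernstein inequality* [17, Theorem 1.6]. Let $Z_l$ be independent centered $d\times d$ matrices such that $\|Z_l\|$, $\|\sum\mathbb EZ_lZ_l^T\|$ and $\|\sum\mathbb EZ_l^TZ_l\|$ are at most $\eta$. Then $\mathbb P\{\|\sum Z_l\|\ge\epsilon\}\le2de^{-\epsilon^2/(3\eta)}$ for $0<\epsilon\le1$.

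## 3. Matrix Completion with Poisson Observations at High Counts

Fix $\beta,c>0$. **Throughout, the true matrix $\bar X$ is nonconstant and satisfies $0<\bar X_{ij}<\beta$.** Each pixel belongs to $\Omega$ independently with probability $s\in(0,1]$, which we write as $\Omega\sim{\rm Bern}(s)$. At exposure $t$, we observe independent counts
$$Y_{ij}\sim{\rm Poisson}\big(t(\bar X_{ij}+c)\big),\qquad(i,j)\in\Omega .$$
After the intensities are divided by $t$, the model of [16] becomes
$$\begin{aligned}\min_X\ \ &f(X)=\sum_{(i,j)\in\Omega}t(X_{ij}+c)-Y_{ij}\log(X_{ij}+c)\\ \text{s.t.}\ \ &0\le X_{ij}\le\beta,\quad\|X\|_*\le\rho,\quad\|X\|_{\rm TV}\le\tau .\end{aligned}\tag{3.1}$$

We keep the names used in [16]. An *LRTVC estimator* is a family of random matrices $\hat X_t$, each solving (3.1) for some $\rho,\tau\in[0,\infty]$. The radii and the choice among solutions may depend on $t$, on the data and even on $\bar X$. A *TVC estimator* has $\rho=\infty$, and an *NNC estimator* has $\tau=\infty$. An estimator of one of these three types is *exactly tuned* if the constraints of that type have the radii $\rho=\|\bar X\|_*$ and $\tau=\|\bar X\|_{\rm TV}$.

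We measure the error by
$$\underline R_\Omega(\hat X)=\liminf_{t\to\infty}\ t\,\mathbb E\big[\|\hat X_t-\bar X\|_F^2\,\big|\,\Omega\big],$$
and write $\overline R_\Omega(\hat X)$ for the corresponding upper limit. This is the Poisson counterpart of the low-noise risk in [6, 14]. Our benchmark is
$$R_{\rm TV}=\overline R_{[n]^2}(\hat X)\quad\text{for the exactly tuned TVC estimator }\hat X .$$
By Lemma A.1, no other tuning of TVC improves on it by more than a factor $C_{\beta c}$.

For a convex function $F$, let $\mathcal T_F=\{H:F'(\bar X;H)\le0\}$ be its descent cone, where $F'$ is the one-sided directional derivative. We write $\mathcal T_{\rm TV}$ and $\mathcal T_*$ for the cones of the two constraints, and $\mathcal T_J=\mathcal T_{\rm TV}\cap\mathcal T_*$ for the joint cone. Their widths are $w_{\rm TV}$, $w_*$ and $w_J$. Finally, let $S=\{p:(\nabla\bar X)_p\ne0\}$.

## 4. Error Bounds

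In this section, we state the lower bound and then show that its exponent is optimal. Let $\bar X$ have rank $r$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Set
$$\chi=1\ \text{ for anisotropic TV},\qquad\chi=\frac{r\|\bar X\|_F^2}{\|\bar X\|_*^2}\ \text{ for isotropic TV}.$$
In both cases $1\le\chi\le\min\{r,\sigma_1/\sigma_r\}$.

**Theorem 4.1.** *Let $\bar X\in(0,\beta)^{n\times n}$ be nonconstant, let $\Omega\sim{\rm Bern}(s)$, and put*
$$\ell=\frac{s^2}{C_{\beta c}\log^{5/2}n}\sqrt{\frac{R_{\rm TV}}{\chi}} .$$
*With probability at least $1-Ce^{-\ell}$, and surely if $s=1$, every LRTVC estimator satisfies $\underline R_\Omega(\hat X)\ge\ell$.*

The theorem rests on the following inequality. Both are proved in Appendix B.

**Proposition 4.1.** *Every nonconstant $n\times n$ matrix $\bar X$ satisfies*
$$w_{\rm TV}\le C\sqrt\chi\;w_J^2\,\log^{5/2}n .$$

The next theorem is proved in Appendix C.

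**Theorem 4.2.** *Let $\Omega\sim{\rm Bern}(s)$, and let $k_1,k_2$ be integers with $Cs^{-3}\log n\le k_1\le k_2\le n/2$. Consider the rank-two matrix*
$$\bar X=\frac\beta3(\mathbf 1+uv^T),\qquad u_i=\frac{(k_1+1-i)_+}{k_1},\qquad v_j=\frac{(k_2+1-j)_+}{k_2}.$$
*For either version of TV, we have $k_1k_2/C_{\beta c}\le R_{\rm TV}\le C_{\beta c}k_1k_2\log^3n$. Moreover, the following statements hold with probability at least $1-1/n$.*

*(i) Every exactly tuned LRTVC estimator satisfies $\overline R_\Omega(\hat X)\le C_{\beta c}\,s^{-6}k_2\log^3n$.*

*(ii) Every LRTVC, TVC and NNC estimator has $\underline R_\Omega(\hat X)$ at least $s^2k_2/C_{\beta c}$, $s^2k_1k_2/C_{\beta c}$ and $s^2n/C_{\beta c}$, respectively.*

**Remark 4.1.** Fix $s$ and take $k_1=k_2=\lceil\sqrt n\,\rceil$. Each single constraint has error at least of order $n$, and the joint error is $O(\sqrt n\log^3n)$. Thus the exponent $1/2$ in Theorem 4.1 cannot be increased, even if $R_{\rm TV}$ is replaced by the smaller of the two single-constraint errors. Taking $k_2\asymp n$ and $k_1\asymp n^\alpha$ with $0<\alpha\le1$ gives joint error $R_{\rm TV}^{1/(1+\alpha)}$ up to logarithms. Hence every exponent in $[1/2,1)$ occurs.

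**Remark 4.2.** Minimization of a convex function $F$ recovers $\bar X$ from noiseless Gaussian measurements with a phase transition near $w(\mathcal T_F)^2$ measurements [1]. The descent cone of any nonnegative combination of TV and the nuclear norm contains $\mathcal T_J$, so Proposition 4.1 limits all such combinations. For the example of Remark 4.1 with $k_1=k_2=\lceil\sqrt n\,\rceil$, Appendix C shows that $F=\|\cdot\|_{\rm TV}+\sqrt{k_2}\|\cdot\|_*$ has $w(\mathcal T_F)^2=O(\sqrt n\log^3n)$, whereas $w_{\rm TV}^2,w_*^2\ge n/C$. Here Proposition 4.1 gives the correct order up to logarithms, while the lower bounds of [9, 11, 15] are $O(1)$.

**Remark 4.3.** The benchmark uses all entries because TV alone may fail to identify a missing one. In Theorem 4.2 with anisotropic TV, suppose that a pixel $(i,j)$ with $2\le i\le k_1$ and $2\le j\le k_2$ is unobserved. Near $\bar X$, neither $f$ nor the TV depends on $X_{ij}$. Some exactly tuned TVC estimator then has $\underline R_\Omega=\infty$.

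## 5. Concluding Remarks

We have shown that at high counts, and up to logarithms, the nuclear norm constraint in the model of [16] can reduce the fully observed TV error to its square root and no further. For isotropic TV the bound contains the factor $\chi$, and we do not know whether it can be removed for ill-conditioned matrices of large rank. We have not optimized the logarithms or the powers of $s$. Finite exposures, and matrices that touch the box constraint, are not covered. The results concern the estimator (3.1) at each fixed matrix, and they are not minimax bounds over all estimators.

## Appendix A

We first relate errors to widths. The Gaussian version of this relation is due to Oymak and Hassibi [14].

**Lemma A.1.** *Let $\hat X$ be an LRTVC, TVC or NNC estimator, and let $\mathcal T$ be $\mathcal T_J$, $\mathcal T_{\rm TV}$ or $\mathcal T_*$, respectively. Put $w=w(\mathcal T)$ and $w_\Omega=\mathbb E_G\,\phi_{\mathcal T}(\mathcal P_\Omega G)$.*

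*(i) We have $\underline R_\Omega(\hat X)\ge c^2w_\Omega^2/(\beta+c)$.*

*(ii) If $\hat X$ is exactly tuned and $\|H\|_F\le\kappa\|\mathcal P_\Omega H\|_F$ on $\mathcal T$, then $\overline R_\Omega(\hat X)\le8\kappa^4(\beta+c)^2w^2/c$.*

*(iii) With probability at least $1-Ce^{-s^2w^2/C}$, we have $w_\Omega\ge sw/2$.*

*Proof.* Fix $\Omega$, write $\phi=\phi_{\mathcal T}$, and put
$$\bar x=\bar X+c\mathbf 1,\quad x=\hat X_t+c\mathbf 1,\quad\Delta=\sqrt t\,(x-\bar x),\quad\xi=\sqrt t\,\mathcal P_\Omega(Y/t-\bar x).$$
Quotients and roots are taken entrywise. The fourth moments of $\xi$ are bounded for $t\ge1$, and $\xi/\bar x$ converges in law to $\mathcal P_\Omega G/\sqrt{\bar x}$. The gradient of $f$ at $\hat X_t$ is $\sqrt t\,(\mathcal P_\Omega\Delta-\xi)/x$. Hence every feasible direction $H$ at $\hat X_t$ satisfies
$$\langle\xi/x,H\rangle\le\langle\mathcal P_\Omega\Delta/x,H\rangle. \tag{A.1}$$

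(i) Let $\mathcal F$ be a finite set of matrices with $\|H\|_F\le1$ and $F'(\bar X;H)<0$ for each constraint function $F$ in use. By continuity, there are $\epsilon>0$ and a neighborhood of $\bar X$ on which $F(X+\epsilon H)<F(X)$ and $X+\epsilon H$ lies in the box, for all these $F$ and $H$. If $\hat X_t$ is in that neighborhood, every $H\in\mathcal F$ is a feasible direction, whatever the radii are.

Fix $K>0$. On the event $\|\Delta\|_F\le K$, this applies for large $t$, and the entries of $1/x-1/\bar x$ are at most $K/(c^2\sqrt t)$ in absolute value. By (A.1), both on and off that event,
$$\|\Delta\|_F\ge\min\Big\{K,\ c\max_{H\in\mathcal F\cup\{0\}}\langle\xi/\bar x,H\rangle\Big\}-\frac{K\|\xi\|_F}{c\sqrt t}.$$
Take expectations, and let $t\to\infty$ and then $K\to\infty$. The admissible $H$ are dense in the unit ball of $\mathcal T$, because $F'(\bar X;H-\epsilon\bar X)\le-\epsilon F(\bar X)<0$ for $H\in\mathcal T$. Enlarging $\mathcal F$ and using (2.3), we obtain
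$$\liminf_{t\to\infty}\mathbb E\|\Delta\|_F\ge c\,\mathbb E\phi(\mathcal P_\Omega G/\sqrt{\bar x})\ge c\,w_\Omega/\sqrt{\beta+c}.$$
Jensen's inequality gives (i).

(ii) Now $\Delta\in\mathcal T$, and $-\Delta$ is a feasible direction. By (A.1), $\|\mathcal P_\Omega\Delta\|_F^2\le(\beta+c)\phi(\xi/x)\|\Delta\|_F$, so
$$\|\Delta\|_F\le\kappa^2(\beta+c)\phi(\xi/x).$$
Since $\phi(\xi/x)\le\|\xi\|_F/c$, we have $x\to\bar x$ in probability. Uniform integrability and (2.3) give $\mathbb E\phi(\xi/x)^2\to\mathbb E\phi(\mathcal P_\Omega G/\sqrt{\bar x})^2\le8w^2/c$.

(iii) The function $\omega\mapsto\mathbb E_G\phi(\omega\circ G)$, where $\circ$ is the entrywise product, is convex and 1-Lipschitz. At $\omega=\mathbf 1_\Omega$ its mean is at least $sw$ by Jensen's inequality. Apply Talagrand's inequality. $\square$

The next lemma turns low-rank descent directions of TV into joint descent directions.

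**Lemma A.2.** *Let $\mathcal K\subset\mathcal T_{\rm TV}$ be a nonempty set of matrices of rank at most $q$ and Frobenius norm at most 1. Then*
$$\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle\le\big(1+\sqrt q\,\|\bar X\|_F/\|\bar X\|_*\big)w_J\le(1+\sqrt q)\,w_J .$$

*Proof.* Each $H\in\mathcal K$ has $\|H\|_*\le\sqrt q$, so $H-\sqrt q\,\bar X/\|\bar X\|_*\in\mathcal T_J$. The norm of this matrix is at most the first factor in the bound. Translating $\mathcal K$ does not change the expected supremum. $\square$

Finally, we recall the relation between TV and Haar coefficients, cf. [3, 12]. Cut a rectangle $Q$ of $a$ rows and $b$ columns into two rectangles $Q_1,Q_2$. The *Haar matrix* $\psi$ of the cut is $\mathbf 1_{Q_1}/|Q_1|-\mathbf 1_{Q_2}/|Q_2|$ divided by its norm, which is at least $2/\sqrt{ab}$. Comparing the two means column by column, or row by row, gives
$$|\langle H,\psi\rangle|\le\begin{cases}\sqrt{a/b}\ \|\nabla_xH\|_{1,Q},&\text{if the height is cut},\\ \sqrt{b/a}\ \|\nabla_yH\|_{1,Q},&\text{if the width is cut}.\end{cases}\tag{A.2}$$
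Here $\|\cdot\|_{1,Q}$ sums the absolute differences between adjacent pixels of $Q$. The following consequences are known, with better logarithms [7].

**Lemma A.3.** *For every $V\ge0$,*
$$\mathbb E\sup\{\langle G,H\rangle:\|H\|_F\le1,\ \|H\|_{\rm TV}\le V\}\le1+CV\log^{3/2}n.$$
*Moreover, $w_{\rm TV}\le C\sqrt{|S|}\log^{3/2}n$.*

*Proof.* Starting from $[n]^2$, repeatedly cut the longer side as evenly as possible. There are $O(\log n)$ levels, and all side ratios are at most 3. The Haar matrices and $\mathbf 1/n$ form an orthonormal basis. By (A.2), $\sum_\psi|\langle H,\psi\rangle|\le CV\log n$, while $\mathbb E\max_\psi|\langle G,\psi\rangle|\le C\sqrt{\log n}$. This proves the first bound. The second follows because each $H\in\mathcal T_{\rm TV}$ satisfies $\|H\|_{\rm TV}\le2\sum_{p\in S}|(\nabla H)_p|\le C\sqrt{|S|}\,\|H\|_F$. $\square$

## Appendix B. Proof of Theorem 4.1

Lemma A.1(ii) with $\kappa=1$ and Proposition 4.1 give
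$$\sqrt{R_{\rm TV}/\chi}\le C_{\beta c}\,w_J^2\log^{5/2}n.$$
The theorem then follows from Lemma A.1(i) and (iii), noting that $w_\Omega=w_J$ when $s=1$. It remains to prove the proposition. The two versions of TV need different arguments.

### B.1. Isotropic TV

We show that there is a local descent direction near every jump.

**Lemma B.1.** *For isotropic TV and every $p\in S$, some nonzero $H\in\mathcal T_{\rm TV}$ is supported within $\ell_\infty$ distance 130 of $p$.*

*Proof.* If $n\le131$, take $H=\mathbf 1$. Otherwise, join pixels that differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. The bounded faces of this planar graph are the *forward* triangles $\{o,o+e_1,o+e_2\}$ and the *backward* triangles $\{o,o-e_1,o-e_2\}$. Triangles sharing an edge have opposite types.

Call an edge a *jump* if $\bar X$ differs at its ends. Let $\Gamma$ be the subgraph of the planar dual formed by the jumps, with the outer face included as a vertex. Every triangle has degree 0, 2 or 3 in $\Gamma$.

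Choose a jump $e$ at $p$. Let $\Gamma'$ be the union of the walks in $\Gamma$ that start with $e$, in either direction, have at most 65 edges, and have only triangles as interior vertices. The corresponding jumps lie in the set $W$ of pixels within distance 65 of $p$.

*Suppose that $\Gamma'$ contains a cycle*, possibly of length two. By planar duality, its edges are exactly the edges between a nonempty proper set $P$ of pixels and its complement. The pixels outside $W$ form a connected set, since they are a union of full rows and full columns, with at least one of each. They all lie on one side of the cut, so we may assume $P\subset W$. Every edge leaving $P$ is a jump, and hence $\nabla\mathbf 1_P$ vanishes outside $S$. Thus TV is differentiable at $\bar X$ along $\mathbf 1_P$, and one of $\pm\mathbf 1_P$ lies in $\mathcal T_{\rm TV}$.

*Suppose that $\Gamma'$ is a tree.* Delete $e$, take a component not containing the outer face, and root it at the end of $e$. Every vertex of depth less than 64 keeps its degree from $\Gamma$, so it has one or two children. We claim that some downward path contains four consecutive such vertices of degree 2. Otherwise the number of vertices at least doubles every four levels, giving $2^{16}$ triangles at depth 64. This is impossible because $W$ contains fewer than $2\cdot131^2$ triangles.

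We therefore have three consecutive triangles of degree 2 that are forward, backward and forward. Let $o$ be the common pixel of the two jumps of the middle one. On all three triangles, $\bar X$ takes the same two values. An invertible affine change of gray levels alters $\mathcal T_{\rm TV}$ at most by a sign, so assume that $\bar X_o=0$ and that the other value is 1.

Take $H=\mathbf 1_{\{o\}}$. Only the TV terms at $o$, $o-e_1$ and $o-e_2$ change, and their directional derivatives are at most $\sqrt2$, 1 and 1. There are three possible middle triangles.

- For $\{o,o-e_1,o-e_2\}$, the gradient at $o-e_1$ is $(-1,0)$ or $(-1,-1)$, so that term has derivative at most $-1/\sqrt2$. The same bound holds at $o-e_2$. The total is at most $\sqrt2-2/\sqrt2=0$.
- For $\{o,o+e_1,o+e_1-e_2\}$, the gradient at $o$ is $(1,0)$ or $(1,1)$, giving a derivative at most $-1$. The gradient at $o-e_2$ is $(1,0)$ or $(0,-1)$, giving a derivative at most 0. The total is at most $-1+0+1=0$.
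- The case $\{o,o+e_2,o+e_2-e_1\}$ is the transpose of the previous one.

Hence $H\in\mathcal T_{\rm TV}$. $\square$

*Proof of Proposition 4.1 for isotropic TV.* Suppose that $q$ rows, or $q$ columns, contain $N$ pixels of $S$. Choose at least $N/C$ of these pixels at mutual distance more than 260. The matrices given by Lemma B.1 have disjoint supports, and their nonnegative combinations have rank at most $261q$. By (2.2) and Lemma A.2,
$$N\le C\big(1+q\|\bar X\|_F^2/\|\bar X\|_*^2\big)w_J^2. \tag{B.1}$$

The matrix $\nabla_x\bar X$ has rank at most $r$, so at most $r$ of its columns span its column space. Each of its nonzero rows has a nonzero entry in one of these columns. By (B.1) with $q=r$, it has at most $C\chi w_J^2$ nonzero rows. By (B.1) with $q=1$, each has at most $Cw_J^2$ nonzero entries. The same argument applies to $\nabla_y\bar X$. Thus $|S|\le C\chi w_J^4$, and Lemma A.3 completes the proof. $\square$

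### B.2. Anisotropic TV

Here $w_{\rm TV}^2$ can be much smaller than $|S|$ [6], and we argue by duality instead. Lemma A.2 bounds the width on two subspaces of low-rank matrices. From these bounds we construct a dual field that also controls the remaining directions. The averaging in Step 1 appears in [8], and interpolated dual vectors are used for TV risk bounds in [13].

*Proof of Proposition 4.1 for anisotropic TV.* Write $\mathcal T=\mathcal T_{\rm TV}$ and $\phi=\phi_{\mathcal T}$. We regard $\nabla X$ and fields $z$ as functions on the edges $e$ of the square grid. The $x$-edge from $(i,j)$ to $(i+1,j)$ crosses the horizontal *line* $i$. The $y$-edges cross vertical lines in the same way.

**Step 1. Averaging.** Partition the rows and the columns into intervals, and let $A'$ and $B'$ be the orthogonal projections that average over these intervals. Define the *interpolant* $\tilde z$ of a field $z$ as follows. On each boundary line of the row partition, average $z^x$ over each column interval, and then interpolate linearly between consecutive boundary lines. Treat $z^y$ symmetrically. By (2.1),
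$$\nabla^*\tilde z=A'(\nabla^*z)B',\qquad\|\tilde z\|_\infty\le\|z\|_\infty. \tag{B.2}$$
Duality gives $\|A'XB'\|_{\rm TV}\le\|X\|_{\rm TV}$. We also have $\|A'XB'\|_*\le\|X\|_*$.

Call a line a *break* if it is an outer line or separates two different rows or two different columns of $\bar X$. Let $k\ge1$ be the number of inner breaks. Averaging the two rows or columns next to an inner break changes $\bar X$ by a nonzero element of $\mathcal T_J$. Breaks of the same direction and parity give disjoint supports. By (2.2),
$$k\le8\pi w_J^2 .$$

**Step 2. A graded partition.** The breaks cut the rows into blocks. Write the length of a block as $2(2^h-1)+d$, with $h\ge0$ and $0\le d<2^{h+1}$. Start with the list $1,2,\dots,2^{h-1},2^{h-1},\dots,2,1$. Insert each power of two in the binary expansion of $d$ next to an equal term, or in the middle if it is $2^h$. Cut the block into intervals of these lengths.

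This gives a row partition $\mathcal I$, and similarly a column partition $\mathcal J$, with averaging projections $A$ and $B$. All lengths are powers of two, and neighboring lengths differ by a factor at most 2. Every interval next to a break has length 1. Put
$$q=\max\{|\mathcal I|,|\mathcal J|\},\qquad M=\sqrt q\,w_J .$$
Since $q\le Ck\log n$, Step 1 gives $M+q\le Cw_J^2\log n$. It therefore suffices to prove
$$w_{\rm TV}\le C(M+q)\log^{3/2}n. \tag{B.3}$$

As $A\bar X=\bar X=\bar XB$, Step 1 shows that $AH$ and $HB$ lie in $\mathcal T$ whenever $H$ does. They have rank at most $q$, so Lemma A.2 gives
$$\mathbb E\phi(AG)\le2M,\qquad\mathbb E\phi(GB)\le2M. \tag{B.4}$$

**Step 3. A dual certificate.** A *certificate* is a pair $(z,\lambda)$ such that $\|z\|_\infty\le\lambda$ and $z_e=\lambda\,{\rm sign}(\nabla\bar X)_e$ whenever $(\nabla\bar X)_e\ne0$. Its *cost* is $\|\nabla^*z\|_F$, and its *margin* at $e$ is $m_e=\lambda-|z_e|$. For $H\in\mathcal T$, the sum $\langle z,\nabla H\rangle+\sum_em_e|(\nabla H)_e|$ is at most $\lambda$ times the directional derivative of TV, which is nonpositive. Hence
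$$\sum_em_e|(\nabla H)_e|\le\|\nabla^*z\|_F\|H\|_F,\qquad H\in\mathcal T. \tag{B.5}$$

Certificates form a polyhedral cone, on which the cost is subadditive and the margins are superadditive. By Farkas' lemma, the matrices $\nabla^*z$ form the polar cone of $\mathcal T$. If all breaks are boundary lines of the partitions in Step 1, then interpolation maps certificates to certificates with the same $\lambda$. By (B.2), it does not increase the cost.

Given a certificate, call a matrix $\psi$ *cheap* if $\|\psi\|_F=1$ and $\sum_em_e|(\nabla\psi)_e|\le1/4$. We claim that some certificate of cost at most $4M$ has the following property.

> $(*)$ An orthonormal family of cheap matrices has at most $256M^2$ members if they all satisfy $A\psi=\psi$, or if they all satisfy $\psi B=\psi$.

To prove this, project $AG$ onto the polar cone. This gives $AG=\nabla^*Z+W$, where $(Z,\Lambda)$ is a random certificate and $\mathbb E\|W\|_F\le2M$ by (B.4). Choose $Z$ of least norm, so that it is measurable. It is integrable because $\Lambda=\langle\nabla^*Z,\bar X\rangle/\|\bar X\|_{\rm TV}$. The mean $(z,\lambda)=\mathbb E(Z,\Lambda)$ is a certificate of cost $\|\mathbb EW\|_F\le2M$.

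Put $\zeta=Z-(\Lambda/\lambda)z$, reading $\Lambda/\lambda$ as 1 if $\lambda=0$. Choose signs $\varepsilon_e$ with $\varepsilon_ez_e=|z_e|$. Then
$$\varepsilon_e\zeta_e=(\Lambda/\lambda)m_e-(\Lambda-\varepsilon_eZ_e)$$
is a difference of two nonnegative variables of mean $m_e$. Thus $\mathbb E|\zeta_e|\le2m_e$. Moreover, $AG=\nabla^*\zeta+W'$, where $W'=W+(\Lambda/\lambda)\nabla^*z$ satisfies $\mathbb E\|W'\|_F\le4M$. For a cheap $\psi$ with $A\psi=\psi$, we get
$$\sqrt{2/\pi}=\mathbb E|\langle AG,\psi\rangle|\le\tfrac12+\mathbb E|\langle W',\psi\rangle| .$$
Summing over $N$ orthonormal such matrices gives $N/4\le4M\sqrt N$. Repeat the construction for $GB$ and add the two certificates. Addition only increases the margins, so the sum satisfies $(*)$.

From now on, $(z,\lambda)$ and $m$ refer to this sum. If $\lambda\le1/16$, the indicator of every pixel is cheap. Each pixel of $S$ lies in a row or column interval of length 1. Then $(*)$ gives $|S|\le512M^2$, and (B.3) follows from Lemma A.3. We may therefore assume that $\lambda>1/16$.

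**Step 4. Making the margins uniform on cells.** A *cell* is a set $Q=I\times J$, with
$$I=\{i_0+1,\dots,i_0+a\}\in\mathcal I,\qquad J=\{j_0+1,\dots,j_0+b\}\in\mathcal J.$$
It is *thick* if $a,b\ge2$. No side of a thick cell lies on a break. For a thick cell, define
$$\mu_x(Q)=\frac1b\sum_{j\in J}\Big(m^x_{i_0,j}+m^x_{i_0+a,j}+\frac1a\sum_{i=i_0}^{i_0+a-1}m^x_{ij}\Big),$$
and define $\mu_y(Q)$ symmetrically.

Let $\theta_x(Q),\theta_y(Q)\in[0,1]$ be given for the thick cells. We claim that some certificate has margins at least $\mu_x(Q)+\theta_x(Q)$ on the $x$-edges and $\mu_y(Q)+\theta_y(Q)$ on the $y$-edges inside each thick $Q$, and has cost at most
$$CM+C\Big(\sum_{Q\ {\rm thick}}\Big[\theta_x(Q)^2\,\frac ba+\theta_y(Q)^2\,\frac ab\Big]\Big)^{1/2}. \tag{B.6}$$

We first obtain the margins $\mu$. Number the intervals of $\mathcal I$ consecutively. For each even-numbered $I$ with $a\ge2$, choose a random line. With probability $1/3$ each, it is $i_0$, it is $i_0+a$, or it is uniform on $\{i_0,\dots,i_0+a-1\}$. Interpolate $z$, using these lines and the breaks for the rows, and $\mathcal J$ for the columns.

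Every other boundary line is at distance at least $a/2$ from $[i_0,i_0+a]$. The chosen line therefore has interpolation weight at least $1/3$ throughout that range. By concavity of the margin, the expected interpolant has margin at least $\mu_x(Q)/9$ on the $x$-edges inside $Q$. Its cost is at most $4M$. Add the four certificates obtained from the two parities and the two directions, and multiply by 9.

To obtain the margins $\theta$, let $\tilde z$ be the interpolant of $z$ for $(\mathcal I,\mathcal J)$. It is determined by one value on each side of each cell. For a horizontal side, let $\theta$ be the largest $\theta_x(Q)$ among the adjacent thick cells, or zero if there are none. Use $\theta_y$ for vertical sides. Multiply the value on each side by $1-\theta/(16\lambda)\in[0,1]$, and interpolate again.

Values on breaks are unchanged, so the result is a certificate. Its margins inside $Q$ are at least $\theta_x(Q)/16$ and $\theta_y(Q)/16$. The value on a horizontal side changes by at most $\theta/16$. This changes $\nabla^*\tilde z$ by at most $C\theta/a$ on two cells of area at most $2ab$, where $a\times b$ is the size of the cell attaining $\theta$. The squared norm of that change is at most $C\theta^2b/a$. Vertical sides are symmetric, and each cell is affected by at most four sides. Multiplying this certificate by 16 and adding the previous one proves the claim.

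**Step 5. Choosing the added margins.** Consider a thick cell with $a\le b$. Cells with $a>b$ are treated by transposition in this step and the next. Let $\nu^2$ be the smaller of $b/a$ and the least number in $\{1,2,4,\dots\}$ that is at least $(48\mu_y)^2$. Then $1\le\nu\le1+68\mu_y$, and $N_Q=b/(\nu^2a)$ is a positive integer. Set
$$\theta_y=1,\qquad\theta_x=\begin{cases}0,&\text{if }\mu_x\ge1/(48\nu),\\1/\nu,&\text{otherwise.}\end{cases}$$
The margins provided by Step 4 satisfy
$$\mu_x+\theta_x\ge\frac1{48\nu},\qquad\mu_y+\theta_y\ge\frac\nu{68}. \tag{B.7}$$
The cell contributes at most 2 to the sum in (B.6), unless $\theta_x>0$ and $N_Q\ge2$. In that exceptional case it contributes at most $1+N_Q$, and both $\nu\mu_x$ and $\mu_y/\nu$ are at most $1/48$.

An exceptional cell contains many cheap matrices. Put $\gamma=\nu^2a$, choose $h$ uniformly in $\{0,\dots,\gamma-1\}$, and let $\psi_l$ be the normalized indicator of
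$$I\times\{j_0+h+(l-1)\gamma+1,\ \dots,\ j_0+h+l\gamma\},\qquad1\le l<N_Q .$$
Each rectangle has area $(\nu a)^2$. Their horizontal sides lie on those of $Q$. Each vertical line $j_0,\dots,j_0+b-1$ is used with probability $1/\gamma$, and by at most two rectangles. Consequently,
$$\mathbb E_h\sum_l\sum_em_e|(\nabla\psi_l)_e|\le\frac{b\mu_x+2ab\mu_y/\gamma}{\nu a}=N_Q\Big(\nu\mu_x+\frac{2\mu_y}\nu\Big)\le\frac{N_Q}{16}.$$
For some $h$, at least $N_Q-1-N_Q/4\ge N_Q/4$ of the $\psi_l$ are cheap. They satisfy $A\psi_l=\psi_l$, and their supports are disjoint, also across cells.

By $(*)$, the sum of $N_Q$ over the exceptional cells is at most $CM^2$. There are at most $q^2$ cells in total. Hence the certificate of Step 4 has the margins (B.7) and cost at most $C(M+q)$.

**Step 6. Bounding the width.** Cut each thick cell with $a\le b$ into $N_Q$ *tiles* of size $a\times\nu^2a$. In cells that are not thick, the tiles are single pixels. Halve each tile alternately in height and width, starting with the height. Once the height is 1, halve only the width, down to single pixels. The normalized tile indicators and the Haar matrices $\psi$ of these cuts form an orthonormal basis.

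The factor in (A.2) is $1/\nu$ for a height cut and at most $\sqrt2\,\nu$ for a width cut. By (B.7), each is at most a constant times the corresponding margin. Each edge lies inside $O(\log n)$ of the rectangles that are cut. Applying (B.5) to the certificate of Step 5, we obtain
$$\sum_\psi|\langle H,\psi\rangle|\le C(M+q)\log n\qquad\text{for }H\in\mathcal T,\ \|H\|_F\le1 .$$

Let $\Pi_1$ project onto the span of the tile indicators of the cells with $a\le b$, and let $\Pi_2$ project onto the span of the other tile indicators. The range of $\Pi_1$ is fixed by $H\mapsto AH$, and that of $\Pi_2$ is fixed by $H\mapsto HB$. By (2.3) and (B.4), $\mathbb E\phi(\Pi_lG)\le2M$ for $l=1,2$. Sublinearity of $\phi$ now gives
$$w_{\rm TV}\le4M+C(M+q)\log n\cdot\mathbb E\max_\psi|\langle G,\psi\rangle|\le C(M+q)\log^{3/2}n .$$
This is (B.3). $\square$

## Appendix C. Proof of Theorem 4.2

**Directional derivatives.** We have $S=[k_1]\times[k_2]$. At $(i,j)\in S$, the gradient of $\bar X$ is a positive multiple of $-(k_2+1-j,\ k_1+1-i)$. Both components are nonzero, so either norm $|\cdot|$ is differentiable there. Let $z_p$ be its gradient at $(\nabla\bar X)_p$ for $p\in S$, and let $z_p=0$ elsewhere. The directional derivative of TV is
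$$\langle\nabla^*z,H\rangle+\sum_{p\notin S}|(\nabla H)_p|. \tag{C.1}$$
On $S$, the entries $z^x_{ij}$ lie in $[-1,0]$ and are monotone in $i$. Thus $\sum_i(z^x_{i-1,j}-z^x_{ij})^2\le2$ for $j\le k_2$. The same reasoning applies to $z^y$, so $\|\nabla^*z\|_F\le3\sqrt{k_2}$.

Let $\bar X=U\Sigma V^T$ be a compact singular value decomposition. Put $H_1=(I-UU^T)H(I-VV^T)$ and $H_0=H-H_1$. The directional derivative of the nuclear norm is [19]
$$\langle UV^T,H\rangle+\|H_1\|_*. \tag{C.2}$$
The map $H\mapsto H_0$ is the orthogonal projection $\mathcal P_{\mathcal L}$ onto a space $\mathcal L$ of dimension $4n-4$. Matrices in $\mathcal L$ have rank at most 4, so $\|H_0\|_*\le2\|H\|_F$.

**Lower bounds.** For $p\in S$, the gradient of $\mathbf 1_{\{p\}}$ vanishes outside $S$. By (C.1), one of $\pm\mathbf 1_{\{p\}}$ lies in $\mathcal T_{\rm TV}$. Similarly, by (C.2), each member of an orthonormal basis of $\mathcal L$ lies in $\mathcal T_*$ up to sign. Using (2.2), and Lemma A.2 for the $k_2$ pixels of $S$ in the first row, we obtain
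$$w_{\rm TV}^2\ge k_1k_2/C,\qquad w_*^2\ge n/C,\qquad w_J^2\ge k_2/C .$$
By Lemma A.1(i), (iii) and the assumption on $k_1$, statement (ii) holds with probability at least $1-1/(2n)$. Lemmas A.1 and A.3 also give the two bounds on $R_{\rm TV}$.

**The joint width.** Let $F=\|\cdot\|_{\rm TV}+\sqrt{k_2}\|\cdot\|_*$, so that $\mathcal T_J\subset\mathcal T_F$. For $H\in\mathcal T_F$ with $\|H\|_F\le1$, formulas (C.1) and (C.2) give
$$\sum_{p\notin S}|(\nabla H)_p|+\sqrt{k_2}\,\|H_1\|_*\le5\sqrt{k_2}.$$
In particular, $\|H\|_*\le7$.

Let $H^\circ=H-\mathcal P_SH$. Its gradient agrees with that of $H$ outside $S$. On $S$, its gradient involves only the $k_1+k_2$ entries bordering $S$, each once. Hence $\|H^\circ\|_{\rm TV}\le5\sqrt{k_2}+\sqrt{2k_2}\le7\sqrt{k_2}$. We have
$$\langle G,H\rangle\le7\|\mathcal P_SG\|+\langle G,H^\circ\rangle,\qquad \mathbb E\|\mathcal P_SG\|\le\sqrt{k_1}+\sqrt{k_2}.$$
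Lemma A.3 therefore yields
$$w_J\le w(\mathcal T_F)\le C\sqrt{k_2}\,\log^{3/2}n. \tag{C.3}$$

**Missing entries.** The column space of $\bar X$ is spanned by the constant unit vector and $u/\|u\|_2$. Their inner product is at most $\sqrt{k_1/n}\le1/\sqrt2$, and their squared entries are at most $3/k_1$. Thus every row of $U$ has squared norm at most $C/k_1$. The same holds for $V$, and so $\|\mathcal P_{\mathcal L}\mathbf 1_{\{p\}}\|_F^2\le C/k_1$ for all $p$.

Both $\mathcal P_{\mathcal L}(\mathcal P_\Omega-s)\mathcal P_{\mathcal L}$ and $(\mathcal P_\Omega-s)(UV^T)$ are sums of independent centered terms, one for each pixel. They satisfy the hypotheses of the matrix Bernstein inequality with $\eta=C/k_1$. Put $\epsilon=s^{3/2}/24$. Since $k_1\ge Cs^{-3}\log n$, both have spectral norm at most $\epsilon$ with probability at least $1-1/(2n)$.

On this event, let $H\in\mathcal T_*$. By (C.2), $\|H_1\|_*\le\sqrt2\|H\|_F$, so $\|H\|_*\le4\|H\|_F$. Using (C.2) again, we get
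$$s\|H_1\|_*\le s|\langle UV^T,H\rangle|\le\sqrt2\,\|\mathcal P_\Omega H\|_F+4\epsilon\|H\|_F .$$
Since $\epsilon\le s/2$, we also have
$$\|H_0\|_F\le\sqrt{2/s}\,\|\mathcal P_\Omega H_0\|_F\le\sqrt{2/s}\,\big(\|\mathcal P_\Omega H\|_F+\|H_1\|_*\big).$$
Together these give $\|H\|_F\le s^{-3/2}\big(6\|\mathcal P_\Omega H\|_F+12\epsilon\|H\|_F\big)$, and hence $\|H\|_F\le12s^{-3/2}\|\mathcal P_\Omega H\|_F$. Lemma A.1(ii) with $\kappa=12s^{-3/2}$ and (C.3) prove statement (i). $\square$
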